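# High-dimensional linear discriminant analysis with moderately clipped LASSO: sharp conditions for a unique stationary point

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) penalized by the moderately clipped LASSO (MCL) is a non-convex problem with two tuning parameters, $\lambda$ and $\gamma$. Chang *et al.* (2021) showed under a sparse Riesz condition that the oracle LASSO is its only local minimizer with at most $\kappa$ non-zero coefficients, where $\kappa^3\log p=o(n)$. We prove that the oracle LASSO is the only stationary point in the whole space once $\lambda\gamma$ exceeds an explicit threshold, even when the irrelevant variables are nearly collinear. The constant in the threshold cannot be improved. For well-conditioned covariance matrices we give a weaker condition, jointly in $\kappa$ and $\gamma$, and prove that it is exact for each such matrix in ultra-high dimension. The minimum signal needs to exceed the optimal order only by an arbitrarily slowly growing factor.

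Keywords: high-dimensional LDA, moderately clipped LASSO, oracle property, spurious local minimizer, sharp threshold

## 1. Introduction

Linear discriminant analysis (LDA) cannot be applied directly when the number $p$ of predictive variables exceeds the sample size $n$. If the Bayes direction vector has only $q$ non-zero entries, one can estimate it by penalized least squares. Mai *et al.* (2012) did so with LASSO. Kolar and Liu (2015) showed that this method is selection consistent with $n$ of order $q\log p$ and signals of order $\sqrt{\log p/n}$, and that this signal order is optimal. Both works need an irrepresentable condition.

Chang *et al.* (2021) avoided that condition by using the moderately clipped LASSO (MCL) of Kwon *et al.* (2015). They proved that the oracle LASSO is asymptotically the only local minimizer with at most $\kappa$ non-zero entries. Their theorem requires $\kappa^3\log p=o(n)$, signals much larger than $q\sqrt{\log p/n}$, and sparse eigenvalues above the concavity $1/a$ of the penalty. It says nothing about denser local minimizers, and they left the choice of the second tuning parameter $\gamma$ open.

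More is known in linear regression. Zhang (2010), Kim and Kwon (2012), and Zhang and Zhang (2012) studied sparse local solutions and the global minimizer. Feng and Zhang (2019) treated a class of local solutions under a restricted eigenvalue condition. Fan and Lv (2014) analyzed the global minimizer, and sparse local minimizers, for the sum of an $\ell_1$ penalty and a concave penalty. Among results on all stationary points, She (2016) gave oracle inequalities, and Loh and Wainwright (2017) proved uniqueness. The last work is the closest to ours. It adds an $\ell_1$ constraint to the problem and requires the restricted curvature of the loss to dominate the concavity of the penalty.

In this paper, we show that MCL penalized LDA needs neither a constraint nor such curvature. Let $\sigma^2$ be the residual variance of the least square problem. We prove that the oracle LASSO is the only stationary point in $\mathbb R^p$ when $\lambda\gamma$ exceeds $\sigma^2\log p/(2an)$, and that this constant is the best possible. When the sparse eigenvalues are bounded away from zero, we prove uniqueness among $\kappa$-sparse stationary points if

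$$
\min\left\{\kappa,\frac{\sigma^2}{4a\lambda\gamma}\right\}<\frac{n\log(\lambda/\lambda_0)}{\log(\lambda/\lambda_0)+\log(ep/n)},\qquad \lambda_0=\sigma\sqrt{\frac{2\log p}{n}},
$$

with any fixed relative margin. In ultra-high dimension, the reverse inequality produces a second local minimizer for every covariance matrix with bounded spectrum. The factor $q$ disappears from the signal condition in all these results.

Section 2 describes the model. Section 3 gives the uniqueness theorems, and Section 4 shows that they are sharp. Section 5 concludes, and the Appendix contains the proofs.

## 2. Penalized linear discriminant analysis

### 2.1. Linear discriminant analysis and least square estimation

We observe labels $c_i\in\{1,2\}$ and independent vectors $x_i\sim N_p(\mu_{c_i},\Sigma)$, $i\le n$, where $\Sigma$ is positive definite. The Bayes direction vector is $\beta^{\rm Bayes}=\Sigma^{-1}\theta$ with $\theta=\mu_2-\mu_1$. Let $\mathcal A$ be its support, $q=|\mathcal A|\ge1$, and $\mathcal N=\mathcal A^c$.

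Let $n_1,n_2\ge1$ be the class sizes, $w=n_1n_2/n^2$, and $y_i=(-1)^{c_i}n/n_{c_i}$. Let $Z$ be the centered design matrix. Then $Z^Ty/n$ is the difference $\hat\theta$ of the sample class means, and

$$
\hat\Omega=Z^TZ/n=\hat\Sigma+w\hat\theta\hat\theta^T,
$$

where $\hat\Sigma$ is the pooled covariance matrix with divisor $n$. The penalized LDA of Mai *et al.* (2012) adds a penalty to $\|y-Z\beta\|_2^2/2n$.

### 2.2. Target vector and noise level

Put $\Omega=\Sigma+w\theta\theta^T$ and $\Delta^2=\theta^T\Sigma^{-1}\theta$. The target of the least square problem, its residual variance, and the universal penalty level are

$$
\beta^*=\Omega^{-1}\theta=\frac{\beta^{\rm Bayes}}{1+w\Delta^2},\qquad \sigma^2=\frac1{w(1+w\Delta^2)},\qquad \lambda_0=\sigma\sqrt{\frac{2\log p}{n}}.
$$

We write $m=\min_{j\in\mathcal A}|\beta_j^*|$, $s={\rm sign}(\beta^*_{\mathcal A})$, and $\varepsilon=y-Z\beta^*$. In contrast to linear regression, $\varepsilon$ is not independent of $Z$.

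All probabilities are conditional on the labels. For random labels with fixed class probabilities $\pi_1,\pi_2$, replacing $w$ by $\pi_1\pi_2$ changes $\beta^*$ and $\sigma$ by factors $1+o_P(1)$. The results therefore hold unconditionally as well.

## 3. Penalized LDA with moderately clipped LASSO

### 3.1. Definition

Fix $a>1$. For $\lambda\ge\gamma\ge0$, MCL is defined by $J_{\lambda,\gamma}(0)=0$ and $\nabla J_{\lambda,\gamma}(t)=\max\{\lambda-t/a,\gamma\}$ for $t>0$. The case $\gamma=0$ is the minimax concave penalty (MCP). Up to an additive constant, the objective of Chang *et al.* (2021) is

$$
Q_{\lambda,\gamma}(\beta)=\frac{\|y-Z\beta\|_2^2}{2n}+\sum_{j=1}^pJ_{\lambda,\gamma}(|\beta_j|).
$$

We call $\beta$ stationary if $z=Z^T(y-Z\beta)/n$ satisfies

$$
z_j={\rm sign}(\beta_j)\nabla J_{\lambda,\gamma}(|\beta_j|)\ \text{ if }\beta_j\ne0,\qquad |z_j|\le\lambda\ \text{ if }\beta_j=0 .
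$$

Let $\Psi^\kappa_{\lambda,\gamma}$ be the set of stationary points with at most $\kappa$ non-zero entries. It contains the set $\Xi^\kappa_{\lambda,\gamma}$ of local minimizers with at most $\kappa$ non-zero entries. The choice $\kappa=p$ imposes no restriction.

### 3.2. Asymptotic properties

The oracle LASSO is

$$
\hat\beta^{o}=\underset{\beta_{\mathcal N}=0}{\arg\min}\left\{\frac{\|y-Z\beta\|_2^2}{2n}+\gamma\|\beta\|_1\right\}.
$$

We write $\|h\|_0$ for the number of non-zero entries of $h$, and $\|h\|_K^2=h^TKh$ for a positive semi-definite matrix $K$. Define $k_0=\lfloor n/\log p\rfloor$ and

$$
B=\Sigma_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AN}},\qquad \Gamma=\Sigma_{\mathcal{NN}}-\Sigma_{\mathcal{NA}}B,\qquad \eta=\max_{0<\|v\|_0\le k_0}\frac{|s^TBv|}{\|v\|_0^{1/2}\|v\|_\Gamma}.
$$

We begin with two deterministic lemmas. The first is a standard test for local minimality.

**Lemma 1.** *Let $\mathcal S={\rm supp}(\beta)$, and suppose that $Z_{\mathcal S}$ has full column rank. If $|\beta_j|>a\lambda$ and $z_j=\gamma\,{\rm sign}(\beta_j)$ for $j\in\mathcal S$, and $|z_j|<\lambda$ for $j\notin\mathcal S$, then $\beta$ is a strict local minimizer of $Q_{\lambda,\gamma}$.*

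The second applies to every stationary point. Let $\phi(t)=t\nabla J_{\lambda,\gamma}(t)$, with $\phi(0)=0$.

**Lemma 2.** *If $\beta$ is stationary and $r=y-Z\beta$, then*

$$
\frac{\|r-\varepsilon/2\|_2^2}{n}+\sum_{j=1}^p\phi(|\beta_j|)\le\frac{\|\varepsilon\|_2^2}{4n}+\lambda\|\beta^*\|_1 .
$$

*If $\gamma\le\lambda/2$, then $\phi(t)\ge\lambda t/2$ for $t\le a\lambda/2$, and $\phi(t)\ge a\gamma(\lambda-\gamma)$ for $t>a\lambda/2$.*

**Remark 1.** Under the conditions below, the right side is $(1+o_P(1))\sigma^2/4$. A stationary point then has at most about $\sigma^2/(4a\lambda\gamma)$ large entries. In this way $\gamma$ takes over the role of the restriction $\kappa$.

We use the following conditions as $n\to\infty$. The constants $\rho,\delta\in(0,1)$ and $a$ are fixed, and all other quantities may depend on $n$.

(R1) $p\ge n$, $\max_j\Sigma_{jj}\le1$, and $\lambda_{\min}(\Sigma_{\mathcal{AA}})\ge\rho$.

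(R2) $\lambda_0=o(\lambda)$, $\lambda=o(m)$, and $\gamma=o(\lambda)$.

(R3) $\gamma\|B^Ts\|_\infty=o(\lambda)$ and $\gamma\max_{j\in\mathcal A}|(\Sigma_{\mathcal{AA}}^{-1}s)_j/\beta_j^*|\to0$.

(R4) $\|h\|_\Sigma^2\ge\rho\|h_{\mathcal A}\|_2^2$ whenever $\|h_{\mathcal N}\|_0\le k_0$, and $\gamma\eta^2=o(\lambda)$.

(R5) $q\le\kappa\le p$, and $\lambda_{\min}(\Sigma_{\mathcal{DD}})\ge\rho$ whenever $|\mathcal D|\le\min\{2\kappa,n\}$.

**Remark 2.** Conditions (R4) and (R5) are alternatives, and neither relates $\rho$ to $a$. The first part of (R4) says that the relevant variables cannot be imitated by a few irrelevant ones. It allows any collinearity among the irrelevant variables.

Condition (R3) and the second part of (R4) limit the shrinkage bias. By (R1), $\|B^Ts\|_\infty$ and $\|\Sigma_{\mathcal{AA}}^{-1}s\|_\infty$ are $O(\sqrt q)$. Taking $h=(-Bv,v)$ in (R4) gives $\eta^2\le q/\rho$. Hence all the bias conditions are automatic if $\gamma q=o(\lambda)$. Since $\|B^Ts\|_\infty\le\eta$, they also follow from (R2) when $\eta$ and $\|\Sigma_{\mathcal{AA}}^{-1}s\|_\infty$ are bounded.

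**Theorem 1.** *Assume (R1)–(R4) and*

$$
\lambda\gamma\ge(1+\delta)\frac{\sigma^2\log p}{2an}.\tag{3.1}
$$

*Then the oracle LASSO is the global minimizer of $Q_{\lambda,\gamma}$ and its only stationary point in $\mathbb R^p$, with probability tending to one:*

$$
\lim_{n\to\infty}\mathbf P\left(\Psi^p_{\lambda,\gamma}=\Xi^p_{\lambda,\gamma}=\{\hat\beta^o\}\right)=1 .
$$

**Remark 3.** On this event, any algorithm that converges to a stationary point returns $\hat\beta^o$ from every starting value. Theorem 1 also gives a rule for $\gamma$. Since $\sigma^2\le1/w$, the observable value

$$
\gamma=(1+\delta)\frac{n\log p}{2a\lambda n_1n_2}
$$

satisfies (3.1). For bounded $\Delta$ it has order $\lambda_0^2/\lambda$, which is below the order $\lambda_0$ of the $\ell_1$ level in Fan and Lv (2014). It then satisfies $\gamma q=o(\lambda)$ as soon as $\lambda\gg\sqrt q\,\lambda_0$.

The next theorem allows a smaller $\gamma$, including $\gamma=0$, when the irrelevant variables are not collinear. With the convention $1/0=\infty$, put

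$$
H=\log\frac{\lambda}{\lambda_0},\qquad L=\log\frac{ep}{n},\qquad \kappa^*=\frac{nH}{H+L},\qquad \kappa_{\lambda,\gamma}=\min\left\{\kappa,\frac{\sigma^2}{4a\lambda\gamma}\right\}.
$$

**Theorem 2.** *Assume (R1)–(R3), (R5), and $\kappa_{\lambda,\gamma}\le(1-\delta)\kappa^*$. Then*

$$
\lim_{n\to\infty}\mathbf P\left(\Psi^\kappa_{\lambda,\gamma}=\Xi^\kappa_{\lambda,\gamma}=\{\hat\beta^o\}\right)=1 .
$$

**Remark 4.** Suppose that $p\ge n$, that the variances are at most one, and that $\Delta$ and $1/w$ are bounded. Then Theorem 2 contains Theorem 1 of Chang *et al.* (2021), read with the lower bound on $\lambda$ in their Remark 5. Indeed, their (C3) implies (R5) because $\Sigma\succeq\Omega/(1+w\Delta^2)$. Their (C1) implies (R3) by (A.1) below and the identities

$$
B^T=\Omega_{\mathcal{NA}}\Omega_{\mathcal{AA}}^{-1},\qquad \Sigma_{\mathcal{AA}}^{-1}s=\Omega_{\mathcal{AA}}^{-1}s+\beta^*_{\mathcal A}\|\beta^*\|_1/\sigma^2 .
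$$

In this setting the results compare as follows.

| | Chang *et al.* (2021) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Unique among | $\kappa$-sparse local minimizers | all stationary points | $\kappa$-sparse stationary points |
| Range | $\kappa\ll(n/\log p)^{1/3}$ | condition (3.1) | $\kappa_{\lambda,\gamma}\le(1-\delta)\kappa^*$ |
| Signal | $m\gg q\sqrt{\log p/n}$ | $m\gg\sqrt{\log p/n}$ | $m\gg\sqrt{\log p/n}$ |
| Implied sample size | $n\gg q^3\log p$ | $n\gg q\log p$ | $n\gg q\log p$ |
| Sparse eigenvalues | above $1/a$ | may tend to zero | above any positive constant |

**Remark 5.** We always have $\kappa^*\gg n/\log p$. If $p$ and $\lambda/\lambda_0$ are powers of $n$, then $\kappa^*$ is proportional to $n$. Theorem 2 also covers the design $\Sigma_{jk}=0.5^{|j-k|}$ with $a=2.1$ simulated by Chang *et al.* (2021). Their (C3) fails there, since three consecutive irrelevant variables have minimum eigenvalue about $0.41<1/a$.

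## 4. Sharpness studies

This section gives converses to both theorems. Each produces a strict local minimizer, so the thresholds are the same for local minimizers and for stationary points.

### 4.1. Collinear irrelevant variables

Consider equicorrelated irrelevant variables:

$$
\Sigma_{\mathcal{AN}}=0,\qquad \Sigma_{\mathcal{NN}}=(1-\psi^2)\mathbf 1\mathbf 1^T+\psi^2I,\qquad \psi=\frac{\lambda_0}{2a\lambda}.\tag{4.1}
$$

This model does not depend on $\gamma$. It has $\eta=0$, so (R1) implies (R4).

**Theorem 3.** *Assume (R1)–(R3), (4.1), and $\lambda\gamma\le(1-\delta)\sigma^2\log p/(2an)$. With probability tending to one, $Q_{\lambda,\gamma}$ has a strict local minimizer whose support consists of $\mathcal A$ and two irrelevant variables.*

The constant in (3.1) is therefore exact. Theorem 3 includes $\gamma=0$, so it also separates MCL from MCP. In this model MCP fails to be unique even for $\kappa=q+2$.

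### 4.2. Well-conditioned covariance matrices

**Theorem 4.** *Assume (R1)–(R3), and suppose that all eigenvalues of $\Sigma$ lie in $[\rho,1/\rho]$. Suppose also that $w\Delta^2\ge\rho$, $p\ge n^{2+\rho}$, and $H=o(\log p)$. If $\kappa_{\lambda,\gamma}\ge(1+\delta)\kappa^*$, then with probability tending to one $\Xi^\kappa_{\lambda,\gamma}$ contains a strict local minimizer that selects at least $\kappa^*$ irrelevant variables.*

The condition $H=o(\log p)$ is automatic if $\log n=o(\log p)$, because $H=O(\log n)$. In the setting of Theorem 4, the conclusion of Chang *et al.* (2021) thus holds below the boundary $\kappa_{\lambda,\gamma}=\kappa^*$ and fails above it, for each covariance matrix separately. For MCP the critical sparsity is $\kappa^*$. For uniqueness in all of $\mathbb R^p$ the critical value of $\gamma$ is

$$
\gamma^*=\frac{\sigma^2}{4a\lambda\kappa^*}\sim\frac{\sigma^2\log(p/n)}{4an\lambda\log(\lambda/\lambda_0)} .
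$$

## 5. Concluding remarks

The second tuning parameter of MCL was introduced to retain the shrinkage of LASSO. We have shown that it also removes every spurious stationary point of the penalized LDA, and we have found how large it must be for this purpose. The threshold is $\sigma^2\log p/(2an\lambda)$ if collinear irrelevant variables are allowed. It is smaller by a factor of order $\log(\lambda/\lambda_0)$ in the setting of Theorem 4.

We have not proved that Theorem 2 is sharp when $p\le n^{2+o(1)}$ or when $H$ is comparable to $\log p$. Our tuning parameters are deterministic, so their selection by cross-validation is not covered.

## Appendix

Throughout, $C$ denotes constants depending only on $a,\rho,\delta$, and $\|\cdot\|$ is the Euclidean or operator norm. We abbreviate "with probability tending to one" as w.h.p. We write $P_F$ for the projection onto the columns of $F$, $P_F^\perp=I-P_F$, and $P_{\mathcal A}=P_{Z_{\mathcal A}}$.

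**Proof of Lemma 1:** Since $J_{\lambda,\gamma}(t)\ge\lambda t-t^2/2a$, every sufficiently small $h\ne0$ satisfies

$$
Q_{\lambda,\gamma}(\beta+h)-Q_{\lambda,\gamma}(\beta)\ge\frac{\|Zh\|^2}{2n}+\sum_{j\notin\mathcal S}\left\{(\lambda-|z_j|)|h_j|-\frac{h_j^2}{2a}\right\}>0 .\qquad\square
$$

**Proof of Lemma 2:** Stationarity gives $\|z\|_\infty\le\lambda$ and

$$
\sum_j\phi(|\beta_j|)=\beta^Tz=(\varepsilon-r)^Tr/n+\beta^{*T}z .
$$

Completing the square proves the inequality. For the last claims, $\nabla J_{\lambda,\gamma}\ge\lambda/2$ on $(0,a\lambda/2]$. Also, $\phi$ decreases on $[a\lambda/2,a(\lambda-\gamma)]$ and equals $\gamma t$ afterwards. $\square$

We record three facts about the model. Put $\omega^2=\theta^T\beta^*=w\Delta^2\sigma^2$. Then $w\omega^2+w\sigma^2=1$ and $\|\beta^*\|_\Sigma=\sqrt w\,\sigma\omega$. By (R1), $\rho qm^2\le\rho m\|\beta^*\|_1\le\|\beta^*\|_\Sigma^2$. Together with (R2), this gives

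$$
\|\beta^*\|_\Sigma\le\min\{\sigma,\omega\},\quad \lambda\sqrt q=o(\|\beta^*\|_\Sigma),\quad \lambda\|\beta^*\|_1=o(\|\beta^*\|_\Sigma^2),\quad q=o(k_0).\tag{A.1}
$$

In particular, $\log p=o(n)$. Also $k_0=o(\kappa^*)$, since $H\to\infty$ and $L\le\log p$.

Next, identify $\mathbf 1^\perp$ with $\mathbb R^{n-1}$. Then $\|y\|^2=n/w$ and $Z=wy\theta^T+E$, where $E$ has independent $N(0,\Sigma)$ rows. The pair $(Z\beta^*/\omega,\varepsilon/\sigma)$ is obtained from $(\sqrt w\,y,\ E\beta^*/\|\beta^*\|_\Sigma)$ by a $2\times2$ orthogonal matrix. The last vector is standard normal, so

$$
\text{the Gram matrix of }\ n^{-1/2}(Z\beta^*/\omega,\ \varepsilon/\sigma)\ \text{ is }\ I_2+O_P(n^{-1/2}).\tag{A.2}
$$

Finally, let $\mathcal T\supset\mathcal A$ and $j\notin\mathcal T$. Since $\theta_j=\Sigma_{j\mathcal T}\Sigma_{\mathcal{TT}}^{-1}\theta_{\mathcal T}$, we have

$$
Z_j=Z_{\mathcal T}\Sigma_{\mathcal{TT}}^{-1}\Sigma_{\mathcal Tj}+W_{j|\mathcal T}.\tag{A.3}
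$$

The vectors $W_{j|\mathcal T}$ are independent of $Z_{\mathcal T}$, and each has i.i.d. centered normal entries of variance at most one. For $\mathcal T=\mathcal A$ we write $Z_{\mathcal N}=Z_{\mathcal A}B+W$, where the rows of $W$ are $N(0,\Gamma)$.

The next lemma gives coordinatewise control through rotation invariance. Kolar and Liu (2015) used exact normal distribution theory for a similar purpose.

**Lemma 3.** *Let $V\subset\mathbb R^p$ be a subspace of dimension $d=o(n)$, equipped with the $\Sigma$-inner product, on which $\|u\|_\Sigma^2\ge\rho\|u\|^2$. Let $G:V\to\mathbb R^{n-1}$ have i.i.d. standard normal entries in an orthonormal basis. Let $F$ have one or two linearly independent columns, with $(F,\varepsilon)$ independent of $G$. For non-random $b$ and $x\in V$, let $(c,u)$ minimize*

$$
\frac{\|\varepsilon-Fc-Gu\|^2}{2n}+b^Tc+x^T\Sigma u ,
$$

*and let $r=\varepsilon-Fc-Gu$. Put $c^0=(F^TF)^{-1}(F^T\varepsilon-nb)$ and $r^0=\varepsilon-Fc^0$. If $\|r^0\|/\sqrt n+\|x\|_\Sigma=O_P(\sigma)$, then*

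$$
\|F(c-c^0)\|+\|r-r^0\|=O_P\big(\sigma\sqrt d+\sqrt n\|x\|_\Sigma\big),
$$

*and $u=-(1+o_P(1))x+u'$, where the factor is a scalar and $\|u'\|_\infty=O_P(\lambda_0)$.*

**Proof of Lemma 3:** The case $d=0$ is trivial. Otherwise use orthonormal coordinates on $V$, and put $K=G^TP_F^\perp G/n$. The normal equations give

$$
u=K^{-1}(G^Tr^0/n-x),\qquad F(c-c^0)=-P_FGu,\qquad r-r^0=-P_F^\perp Gu .
$$

We have $\|K-I\|=O_P(\sqrt{d/n})$, $\|G\|=O_P(\sqrt n)$, and $\|G^Tr^0\|=O_P(\sigma\sqrt{nd})$. This proves the first claim.

The law of $K^{-1}G^Tr^0/n$ is orthogonally invariant in $V$. The law of the part of $K^{-1}x$ orthogonal to $x$ is orthogonally invariant in $x^\perp$. Both vectors have norm $O_P(\sigma\sqrt{d/n})$, and the part of $K^{-1}x$ along $x$ is $(1+o_P(1))x$. Each original coordinate $u\mapsto u_j$ is a linear functional of norm at most $\rho^{-1/2}$. The maximum of $p$ such functionals at a uniform unit vector of $V$ or $x^\perp$ is $O_P(\sqrt{\log p/d})$. This proves the second claim. $\square$

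**Lemma 4.** *Assume (R1)–(R3), and put $r^o=y-Z\hat\beta^o$ and $g=Z^Tr^o/n$. Then*

$$
\max_{j\in\mathcal A}|\hat\beta^o_j/\beta_j^*-1|=o_P(1),\qquad \|r^o\|=(1+o_P(1))\sigma\sqrt n,\qquad \|g_{\mathcal N}\|_\infty=o_P(\lambda).
$$

*Moreover, w.h.p. $g_{\mathcal A}=\gamma s$, $g_{\mathcal N}=\gamma B^Ts+W^Tr^o/n$, and $\hat\beta^o$ is a strict local minimizer of $Q_{\lambda,\gamma}$.*

**Proof of Lemma 4:** Minimize $\|y-Z\beta\|^2/2n+\gamma s^T\beta_{\mathcal A}$ over vectors supported on $\mathcal A$. Write $\beta=(1+c)\beta^*+u$, where $u$ lies in the space $V$ of such vectors that are $\Sigma$-orthogonal to $\beta^*$. On $V$ we have $\theta^Tu=0$. Hence $G=Z|_V=E|_V$ is standard normal and independent of $F=Z\beta^*$ and $\varepsilon$. This is the problem of Lemma 3 with

$$
b=\gamma\|\beta^*\|_1,\qquad x_{\mathcal A}=\gamma\Sigma_{\mathcal{AA}}^{-1}s-\frac{\gamma\|\beta^*\|_1}{\|\beta^*\|_\Sigma^2}\beta^*_{\mathcal A},\qquad \|x\|_\Sigma\le\gamma\sqrt{q/\rho}.
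$$

By (A.2), $\|Fc^0\|/\sqrt n=O_P(\sigma/\sqrt n+b/\omega)$. By (A.1), each of $\sigma\sqrt{q/n}$, $b/\omega$, and $\|x\|_\Sigma$ is $o(\|\beta^*\|_\Sigma)$. Lemma 3 therefore gives $c=o_P(1)$ and $\|r-\varepsilon\|=o_P(\sigma\sqrt n)$.

By (R3) and (A.1), $\max_{j\in\mathcal A}|x_j/\beta_j^*|\to0$. Since $\lambda_0=o(m)$, it follows that $\max_{j\in\mathcal A}|\beta_j/\beta_j^*-1|=o_P(1)$. So w.h.p. the minimizer has signs $s$ and equals $\hat\beta^o$.

The formula for $g_{\mathcal N}$ follows from (A.3). Since $W$ is independent of $r^o$, we have $\|W^Tr^o/n\|_\infty=O_P(\lambda_0)$. Condition (R3) and Lemma 1 complete the proof. $\square$

**Lemma 5.** *Let $2\le k\le n-2$ and $d=n-k-1$. With probability at least $1-e^{-d}$,*

$$
\|h\|_{\hat\Sigma}\ge\frac dn\,e^{-4-kL/d}\,\|h\|_\Sigma\quad\text{whenever }\|h\|_0\le k .
$$

*In particular, w.h.p. $\|h\|_\Sigma\le C\|h\|_{\hat\Sigma}$ whenever $\|h\|_0\le k_0$.*

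**Proof of Lemma 5:** The matrix $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom. The smallest singular value of an $(n-2)\times k$ standard normal matrix is at most $x$ with probability at most $(e\sqrt n\,x/d)^d$ (Chen and Dongarra, 2005; Halko *et al.*, 2011, Proposition A.3). So the inequality fails on a given support of size $k$ with probability at most $e^{-3d-kL}$. The number of supports is at most $(ep/k)^k\le e^{kL+n-k}\le e^{kL+2d}$. $\square$

The next lemma is Maurey's sampling argument. Oliveira (2016) used it in the same way to pass from sparse vectors to general ones.

**Lemma 6.** *Let $h\in\mathbb R^p$ and $\tau>0$. Let $\mathcal U$ be an index set and $\ell=\|h_{\mathcal U}\|_1$. There is a random vector $\tilde h$ with mean $h$, equal to $h$ outside $\mathcal U$ and supported in ${\rm supp}(h)$, such that*

$$
\|\tilde h_{\mathcal U}\|_0\le\lceil\ell/\tau\rceil,\qquad \mathbf E\|\tilde h_{\mathcal U}\|_0\le\ell/\tau,\qquad \mathbf E\|\tilde h\|_K^2\le\|h\|_K^2+\tau\ell\max_jK_{jj}
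$$

*for every positive semi-definite $K$.*

**Proof of Lemma 6:** Let $\tilde h_{\mathcal U}$ be the sum of $D=\lceil\ell/\tau\rceil$ independent vectors. Each equals $\tau\,{\rm sign}(h_j)e_j$ with probability $|h_j|/(D\tau)$ for $j\in\mathcal U$, and zero otherwise. The claims follow by adding means and variances. $\square$

The proofs of Theorems 1 and 2 share the following preparation. We work on an event of probability tending to one on which (A.2), Lemma 4, and Lemma 5 hold with deterministic $o(1)$ terms. We also require $\hat\Sigma_{jj}\le2$ and $\|W_j\|^2\le2n$ for all $j$. The bounds below are then uniform over stationary points.

For a stationary point $\beta$, put $h=\beta-\hat\beta^o$ and

$$
\mathcal J=\{j\in\mathcal N:|h_j|>a\lambda/2\},\quad \mathcal U=\mathcal N\setminus\mathcal J,\quad \ell=\|h_{\mathcal U}\|_1,\quad \Phi=\sum_{j\in\mathcal N}\phi(|h_j|).
$$

Applying Lemma 2 to $\beta$ and $\hat\beta^o$, and using (A.1) and (A.2), we get

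$$
a\gamma(\lambda-\gamma)|\mathcal J|+\frac{\lambda\ell}2\le\Phi\le(1+o(1))\frac{\sigma^2}4,\qquad \|h\|_{\hat\Omega}\le2\sigma .\tag{A.4}
$$

Thus $\ell/\lambda_0\le\sigma^2/(\lambda\lambda_0)=o(k_0)$. For any $\tau\ge\lambda_0$, the vector in Lemma 6 satisfies

$$
\|\tilde h\|_0\le|\mathcal J|+o(k_0),\qquad \mathbf E\|\tilde h\|_{\hat\Sigma}^2\le\|h\|_{\hat\Omega}^2+2\tau\ell ,\tag{A.5}
$$

where the expectation is over $\tilde h$ only.

Next, $\hat\Omega h=g-z$ and $z_{\mathcal N}^Th_{\mathcal N}=\Phi$. If $j\in\mathcal A$ and $|h_j|\le m/4$, then $z_j=\gamma s_j=g_j$. For the other $j\in\mathcal A$, we have $|(g_j-z_j)h_j|\le2\lambda|h_j|\le8(\lambda/m)h_j^2$. Therefore

$$
\|h\|_{\hat\Omega}^2+\Phi\le g_{\mathcal N}^Th_{\mathcal N}+o(1)\|h_{\mathcal A}\|^2 .\tag{A.6}
$$

**Proof of Theorem 1:** Put $\mu^2=4a\gamma(\lambda-\gamma)$. The assumptions give $\mu=o(\lambda)$, $\gamma(1+\eta)=o(\mu)$, and $\mu\ge(1+\delta/3)\lambda_0$ for large $n$. By (A.4), $|\mathcal J|\le n/(2\log p)$. Hence $\|\tilde h\|_0\le k_0-q$ in (A.5).

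Let $\hat\Gamma=W^TP_{\mathcal A}^\perp W/n$. The norms $\|v\|_{\hat\Gamma}$ and $\|v\|_\Gamma$ are the minima of $\|h'\|_{\hat\Omega}$ and $\|h'\|_\Sigma$ over $h'$ with $h'_{\mathcal N}=v$. Lemma 5 thus gives $\|v\|_\Gamma\le C\|v\|_{\hat\Gamma}$ when $\|v\|_0\le k_0-q$. With $\alpha=1/(1+\delta/4)$, we claim that w.h.p.

$$
|g_{\mathcal N}^Tv|\le\alpha\mu\|v\|_0^{1/2}\|v\|_{\hat\Gamma}\quad\text{whenever }\|v\|_0\le k_0-q .\tag{A.7}
$$

To prove this, condition on $Z_{\mathcal A}$, let $v$ have support $\mathcal D$ of size $k$, and write

$$
g_{\mathcal N}^Tv=\gamma s^TBv+\frac{(P_{\mathcal A}r^o)^TWv}{n}+\frac{(P_{\mathcal A}^\perp r^o)^TWv}{n}.
$$

The first term is at most $\gamma\eta\sqrt k\|v\|_\Gamma$ in absolute value.

For the second term, $\|P_{\mathcal A}r^o\|^2=n\gamma^2s^T\hat\Omega_{\mathcal{AA}}^{-1}s\le Cn\gamma^2q$. The supremum of $|(P_{\mathcal A}r^o)^TWv|/(\|P_{\mathcal A}r^o\|\|v\|_\Gamma)$ over $v$ supported on $\mathcal D$ has the $\chi_k$ distribution. By a union bound, w.h.p. it is at most $3\sqrt{k\log p}$ for all $\mathcal D$. Since $q\log p=o(n)$, the second term is $o(\gamma)\sqrt k\|v\|_\Gamma$.

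For the third term, the columns of $P_{\mathcal A}^\perp W_{\mathcal D}$ span a uniformly distributed $k$-dimensional subspace of a space of dimension $\nu=n-1-q$. This is true whatever $\Gamma$ is. By concentration on the sphere, the projection of a fixed unit vector onto this subspace has norm above $\sqrt{k/\nu}+x$ with probability at most $e^{-(\nu-2)x^2/2}$. Take $x^2=2k(\log p+\sqrt{\log p})/(\nu-2)$, and sum over $k\ge1$ and at most $p^k$ supports. The total tends to zero. So w.h.p. the third term is at most $(1+o(1))\lambda_0\sqrt k\|v\|_{\hat\Gamma}$ in absolute value, uniformly in $v$. This proves (A.7).

We now compare the penalty with an $\ell_0$ penalty, an idea also used by Zhang and Zhang (2012) and She (2016). Apply (A.7) to $\tilde h_{\mathcal N}$ with $\tau=\mu$, and use $xy\le x^2+y^2/4$. Lemma 6 and (A.4) give

$$
\begin{aligned}
g_{\mathcal N}^Th_{\mathcal N}&\le\alpha\,\mathbf E\left(\|\tilde h_{\mathcal N}\|_{\hat\Gamma}^2+\frac{\mu^2}4\|\tilde h_{\mathcal N}\|_0\right)\\
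&\le\alpha\left(\|h\|_{\hat\Omega}^2+\frac{\mu^2}{4}|\mathcal J|+3\mu\ell\right)\le\alpha\big(\|h\|_{\hat\Omega}^2+\Phi\big).
\end{aligned}
$$

By (R4), Lemma 5, and (A.5),

$$
\rho\|h_{\mathcal A}\|^2\le\mathbf E\|\tilde h\|_\Sigma^2\le C\big(\|h\|_{\hat\Omega}^2+\Phi\big).
$$

Substituting both bounds in (A.6) yields $(1-\alpha-o(1))(\|h\|_{\hat\Omega}^2+\Phi)\le0$. Hence $h_{\mathcal A}=0$ and $\Phi=0$. Since $\gamma>0$, also $h_{\mathcal N}=0$.

Finally, $Q_{\lambda,\gamma}(\beta)\ge\gamma\|\beta\|_1$, so a global minimizer exists. It is stationary and therefore equals $\hat\beta^o$. $\square$

**Proof of Theorem 2:** Lemma 4 gives $\hat\beta^o\in\Xi^\kappa_{\lambda,\gamma}$. Let $\beta\in\Psi^\kappa_{\lambda,\gamma}$ and take $\tau=\lambda_0$. By (A.4), $|\mathcal J|\le(1+o(1))\kappa_{\lambda,\gamma}$. So $\tilde h$ has at most $k=\lfloor(1-\delta/2)\kappa^*\rfloor$ non-zero entries. It also has at most $2\kappa$ of them, and (R5) gives $\rho\|h_{\mathcal A\cup\mathcal J}\|^2\le\|\tilde h\|_\Sigma^2$.

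Since $\kappa^*/(n-\kappa^*)=H/L$, the number $d=n-k-1$ satisfies $d\ge\delta n/3$ and $kL/d\le(1-\delta/3)H$ for large $n$. Lemma 5, (A.4), and (A.5) now give

$$
\frac{a^2\lambda^2}4|\mathcal J|\le\|h_{\mathcal A\cup\mathcal J}\|^2\le Ce^{2(1-\delta/3)H}\sigma^2 .
$$

As $\lambda=e^H\lambda_0$, it follows that $|\mathcal J|\le Ce^{-2\delta H/3}k_0=o(k_0)$.

We may therefore apply Lemma 5 again with $k_0$ in place of $k$, which gives

$$
\|h_{\mathcal A\cup\mathcal J}\|^2\le C\big(\|h\|_{\hat\Omega}^2+\lambda_0\ell\big).\tag{A.8}
$$

Since $\|g_{\mathcal N}\|_\infty=o(\lambda)$, we have $g_{\mathcal N}^Th_{\mathcal N}\le o(\lambda)\ell+o(1)\|h_{\mathcal J}\|^2$. By (A.4), (A.6), and (A.8),

$$
\|h\|_{\hat\Omega}^2+\lambda\ell/2\le o(1)\big(\|h\|_{\hat\Omega}^2+\lambda\ell\big).
$$

Thus $\|h\|_{\hat\Omega}=\ell=0$, and (A.8) gives $h=0$. $\square$

**Proof of Theorem 3:** Here $\theta_{\mathcal N}=0$. For $l\in\mathcal N$ we can write $Z_l=\sqrt{1-\psi^2}\,\xi_0+\psi\xi_l$, with standard normal vectors that are independent of each other and of $Z_{\mathcal A}$. Let $i$ maximize and $j$ minimize $\xi_l^Tr^o$ over $l\in\mathcal N$. By Lemma 4,

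$$
\xi_i^Tr^o/n=(1+o_P(1))\lambda_0,\qquad \xi_j^Tr^o/n=-(1+o_P(1))\lambda_0,\qquad \xi_0^Tr^o/n=o_P(\lambda_0).
$$

The selection involves only the components along $r^o$, which have size $O_P(\sqrt{\log p})=o_P(\sqrt n)$. Since $q=o(n)$, the Gram matrix of $n^{-1/2}P_{\mathcal A}^\perp(\xi_0,\xi_i,\xi_j)$ tends to $I_3$ in probability.

Minimize $\|y-Z\beta\|^2/2n+\gamma(s^T\beta_{\mathcal A}+\beta_i-\beta_j)$ over vectors supported on $\mathcal A\cup\{i,j\}$. Write $\beta=\hat\beta^o+h$, with $h_i=c_1/\psi+c_2$ and $h_j=-c_1/\psi+c_2$. Then

$$
Z_{\mathcal N}h_{\mathcal N}=c_1(\xi_i-\xi_j)+c_2(Z_i+Z_j),\qquad Z_{\mathcal A}h_{\mathcal A}=-P_{\mathcal A}Z_{\mathcal N}h_{\mathcal N}.
$$

The remaining normal equations are

$$
\{{\rm diag}(2,4)+o_P(1)\}\,c=(2\lambda_0-2\gamma/\psi,\ 0)^T+o_P(\lambda_0).
$$

Hence $c_1=O_P(\lambda_0)$ and $c_2=o_P(\lambda_0)$. Both $\beta_i$ and $-\beta_j$ equal

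$$
a\lambda\left(2-\frac{4a\lambda\gamma}{\lambda_0^2}+o_P(1)\right)\ge a\lambda(1+\delta+o_P(1)).
$$

Moreover, $\|Z_{\mathcal N}h_{\mathcal N}\|=O_P(\sqrt n\lambda_0)$. This gives $\|h_{\mathcal A}\|=O_P(\lambda_0)$ and $\|z_{\mathcal N}-g_{\mathcal N}\|_\infty=O_P(\lambda_0)$. By Lemma 4, the conditions of Lemma 1 hold w.h.p. $\square$

**Proof of Theorem 4:** We alter the law of the data so that a chosen sparse combination of irrelevant variables is close to $\varepsilon/2$. We then show that the alteration cannot be detected, and that it creates a local minimizer. This is the planting method (Achlioptas and Coja-Oghlan, 2008). Related second moment calculations for sparse regression appear in Reeves *et al.* (2019) and Gamarnik and Zadik (2022).

Put

$$
t=a\lambda,\qquad k=\lceil(1+\delta/2)\kappa^*\rceil,\qquad M=\lfloor(p-q)/k\rfloor,\qquad R=t\sqrt k/\sigma .
$$

We have $(\log p)/2\le L\le\log p$ and $k\sim(1+\delta/2)nH/L=o(n)$. For large $n$,

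$$
q+k\le\kappa,\qquad 4\gamma tk\le(1-\delta/5)\sigma^2,\qquad \log M\ge L,\qquad \log R=(1+o(1))H .\tag{A.9}
$$

The eigenvalues of $\Gamma$ lie in $[\rho,1/\rho]$, and $\|B\|\le C$.

*Step 1: random sign vectors.* Take $k$ disjoint blocks of size $M$ in $\mathcal N$. Draw $v\in\{0,\pm1\}^{\mathcal N}$ by choosing one position and one sign uniformly in each block, independently. For fixed $x$,

$$
\mathbf E_ve^{x^Tv}=\prod_{\text{blocks }\mathcal I}\left\{1+\frac1M\sum_{j\in\mathcal I}(\cosh x_j-1)\right\}\le\exp\left(\frac{\|x\|^2}{\log M}\right).\tag{A.10}
$$

Indeed, the inner sum is at most $\cosh\|x_{\mathcal I}\|-1$, and $1+(\cosh u-1)/M\le e^{u^2/\log M}$ for $u\ge0$. The last inequality follows from $\cosh u\le e^u$ if $u\ge\log M$, and from the monotonicity of $(\cosh u-1)/u^2$ otherwise.

Let $\mathcal S={\rm supp}(v)$ and $\bar v_j=v_j/\Gamma_{jj}$. Let $\mathcal V$ be the set of $v$ for which $\|\Gamma v\|_\infty$ and $\|\Gamma\bar v\|_\infty$ are at most $4/\rho^2$ and

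$$
\|Bv\|^2+\|B\bar v\|^2+\|(B^Ts)_{\mathcal S}\|^2+\|(\Gamma\bar v-v)_{\mathcal S}\|^2\le1 .\tag{A.11}
$$

The two sup-norm bounds hold w.h.p. by (A.10) and a union bound. In (A.11), the first three terms have mean at most $Cq/M$. The fourth has mean at most $CM^{-2}\sum_{i\ne j}\Gamma_{ij}^2\le Cp/M^2$. These means are $O(n^2/p)$, so $v\in\mathcal V$ w.h.p.

*Step 2: the planted law.* Condition on $Z_{\mathcal A}$. Let $\mathcal B$ be the ball with center $\varepsilon/2$ and radius $\|\varepsilon\|/H$. The vector $f=tWv$ has law $N(0,t^2\|v\|_\Gamma^2I)$. Let $\Lambda_v$ be the ratio of the uniform density on $\mathcal B$ to this normal density, evaluated at $f$. Define the probability $d\mathbf P_v=\Lambda_v\,d\mathbf P$, and put $\bar\Lambda=\mathbf E_v[\Lambda_vI(v\in\mathcal V)]$.

We show that $\bar\Lambda\to1$ in probability. By (A.2), we may assume that $1/2\le\|\varepsilon\|^2/(n\sigma^2)\le2$. The conditional mean of $\bar\Lambda$ tends to one. It therefore suffices to bound its conditional second moment by $1+o(1)$. Fix $v\in\mathcal V$, draw $v'$ as in Step 1, and put

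$$
Y=v^T\Gamma v',\qquad \varrho=\frac{Y}{\|v\|_\Gamma\|v'\|_\Gamma}.
$$

Choose a constant $\delta_1>0$ with $(1-\delta_1/\rho^2)(1+\delta/2)>1$.

Suppose first that $\varrho^2>1-\delta_1$. Then $\min_c\|v'-cv\|_\Gamma^2\le\delta_1k/\rho$, so the positions of $v$ and $v'$ differ in at most $\delta_1k/\rho^2$ blocks. This has probability at most $2^kM^{-(1-\delta_1/\rho^2)k}$. The ball $\mathcal B$ contains a cube of side $\sigma/H$, and the normal density is at least $(CR\sigma)^{-(n-1)}$ on $\mathcal B$. Hence

$$
\mathbf E(\Lambda_v\Lambda_{v'}\mid Z_{\mathcal A})\le\sup\Lambda_v\le(CRH)^{n-1}=e^{(1+o(1))nH}.
$$

Since $k\log M\ge(1+\delta/2-o(1))nH$, this case contributes $o(1)$.

Suppose next that $\varrho^2\le1-\delta_1$. For $U=Wv/\|v\|_\Gamma$ and $U'=Wv'/\|v'\|_\Gamma$, the joint density divided by the product of the marginal densities is

$$
(1-\varrho^2)^{-(n-1)/2}\exp\left\{\frac{2\varrho U^TU'-\varrho^2(\|U\|^2+\|U'\|^2)}{2(1-\varrho^2)}\right\}.
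$$

Where $\Lambda_v\Lambda_{v'}\ne0$, both $\|U\|^2$ and $\|U'\|^2$ are at most $Cn/R^2$. Also $|\varrho|\le|Y|/(\rho k)$. Since $\Lambda_v\Lambda_{v'}$ integrates to one under the product of the marginals,

$$
\mathbf E(\Lambda_v\Lambda_{v'}\mid Z_{\mathcal A})\le e^{\alpha_1Y^2+\alpha_2|Y|},\qquad \alpha_1=\frac{Cn}{k^2},\qquad \alpha_2=\frac{Cn}{kR^2}=o(\log p).
$$

We bound the two factors separately, using $\|\Gamma v\|^2\le Ck$. Write $e^{2\alpha_1Y^2}=\mathbf E_\xi e^{2\sqrt{\alpha_1}\xi Y}$ with $\xi\sim N(0,1)$. Then (A.10) gives

$$
\mathbf E_{v'}e^{2\alpha_1Y^2}\le\left(1-\frac{Cn}{k\log M}\right)^{-1/2}=1+O(1/H).
$$

The product formula in (A.10) and the bound $\|\Gamma v\|_\infty\le C$ give

$$
\mathbf E_{v'}\cosh(4\alpha_2Y)\le\exp\left(\frac{Ck}{M}\alpha_2^2e^{C\alpha_2}\right)\le\exp\left(n^2p^{-1+o(1)}\right)\to1 .
$$

Since $e^{|x|}=\cosh x+|\sinh x|$ and $2\sinh^2x=\cosh2x-1$, it follows that $\mathbf E_{v'}e^{2\alpha_2|Y|}\to1$. By the Cauchy–Schwarz inequality, the second case contributes at most $1+o(1)$, uniformly in $v\in\mathcal V$.

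Thus $\bar\Lambda\to1$ in probability. For every event $\mathcal E$,

$$
\mathbf P(\mathcal E)\le\mathbf P(\bar\Lambda<1/2)+2\max_{v\in\mathcal V}\mathbf P_v(\mathcal E).
$$

It remains to find the local minimizer w.h.p. under $\mathbf P_v$, for an arbitrary sequence $v\in\mathcal V$.

*Step 3: the local minimizer.* Let $\mathcal T=\mathcal A\cup\mathcal S$, $\bar s=(s,v)$, and $h^0=(-Bv,v)$. Then $f=tZh^0$, and $h^0$ is $\Sigma$-orthogonal to $\beta^*$. By (A.11), $\bar s^Th^0=k+O(\sqrt q)=(1+o(1))k$.

Let $\zeta$ be $\Sigma_{\mathcal{TT}}^{-1}\bar s_{\mathcal T}$, extended by zero. Block inversion gives

$$
\zeta_{\mathcal S}=\Gamma_{\mathcal{SS}}^{-1}(v-B^Ts)_{\mathcal S},\qquad \zeta_{\mathcal A}=\Sigma_{\mathcal{AA}}^{-1}s-B\zeta_{\mathcal N},\qquad (\Sigma\zeta)_{\mathcal N}=B^Ts+\Gamma\zeta_{\mathcal N}.
$$

By (A.11), $\|\zeta_{\mathcal N}-\bar v\|\le C$. So $\zeta_{\mathcal N}$, $B\zeta_{\mathcal N}$, and $\Gamma\zeta_{\mathcal N}$ have bounded entries. With (R2) and (R3), this yields

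$$
\gamma\max_{j\in\mathcal A}|\zeta_j/\beta_j^*|\to0,\qquad \gamma\|\zeta_{\mathcal N}\|_\infty+\gamma\|(\Sigma\zeta)_{\mathcal N}\|_\infty=o(\lambda).\tag{A.12}
$$

Let $\beta$ minimize $\|y-Z\beta\|^2/2n+\gamma\bar s^T\beta$ over vectors supported on $\mathcal T$. Write $\beta=(1+c_1)\beta^*+c_2th^0+u$, where $u$ lies in the space $V$ of such vectors that are $\Sigma$-orthogonal to $\beta^*$ and $h^0$.

The ratio $\Lambda_v$ depends only on $F=(Z\beta^*,f)$ and leaves the law of $Z_{\mathcal A}$ unchanged. Under $\mathbf P_v$, therefore, $Z|_V$ is still standard normal and independent of $F$, and (A.2) and (A.3) for this $\mathcal T$ remain valid. We are in the setting of Lemma 3 with $b=(\gamma\|\beta^*\|_1,\ \gamma t\bar s^Th^0)$. The vector $x$ is the projection of $\gamma\zeta$ onto $V$:

$$
x=\gamma\zeta-\frac{\gamma\|\beta^*\|_1}{\|\beta^*\|_\Sigma^2}\beta^*-\frac{\gamma\bar s^Th^0}{\|v\|_\Gamma^2}h^0=\gamma\zeta-o(1)\beta^*-o(t)h^0 .
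$$

By (A.9), $\|x\|_\Sigma\le C\gamma\sqrt k\le C\sigma/R=o(\sigma)$.

Under $\mathbf P_v$ we have $\|f-\varepsilon/2\|\le\|\varepsilon\|/H$. By (A.2), the Gram matrix of $n^{-1/2}(Z\beta^*/\omega,\ 2f/\sigma)$ tends to $I_2$ in probability. The normal equations for $c^0$ then give

$$
\omega c_1^0=o_P(\sigma),\qquad c_2^0=2-\frac{4\gamma tk}{\sigma^2}+o_P(1),\qquad \|r^0\|=O_P(\sigma\sqrt n).
$$

Lemma 3 gives $\|F(c-c^0)\|=o_P(\sigma\sqrt n)$. Since $\omega^2=w\Delta^2\sigma^2\ge\rho\sigma^2$, we obtain $c_1=o_P(1)$ and, by (A.9), $1+\delta/6\le c_2\le3$ w.h.p.

The last claim of Lemma 3, together with (A.11) and (A.12), now shows that

$$
\max_{j\in\mathcal A}|\beta_j/\beta_j^*-1|=o_P(1),\qquad \max_{j\in\mathcal S}|\beta_j-c_2tv_j|=o_P(t).
$$

So w.h.p. $\beta$ has signs $\bar s$, and all its non-zero entries exceed $t=a\lambda$ in absolute value. By construction $z_{\mathcal T}=\gamma\bar s_{\mathcal T}$. The residual $r$ is a function of $Z_{\mathcal T}$ with $\|r\|=O_P(\sigma\sqrt n)$. By (A.3) and (A.12),

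$$
\max_{j\notin\mathcal T}|z_j|=\max_{j\notin\mathcal T}\left|\gamma(\Sigma\zeta)_j+W_{j|\mathcal T}^Tr/n\right|\le o(\lambda)+O_P(\lambda_0).
$$

The matrix $Z_{\mathcal T}$ has full column rank almost surely. Lemma 1 shows that w.h.p. $\beta$ is a strict local minimizer. It has $q+k\le\kappa$ non-zero entries, of which $k\ge\kappa^*$ lie in $\mathcal N$. $\square$
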